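# The Last Iterate of ADMM with One Strongly Convex Block: Sharp Rates for Every Penalty and Every Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) is often applied to problems whose first block is $\mu$-strongly convex. Li and Shi showed that the average of the first $N$ iterates then has squared error at most $R^2/(\mu sN)$, where $1/s$ is the penalty and $R$ is the initial distance. We determine the worst-case squared error of the last iterate, up to absolute constant factors, for all $N$ and all penalties. It is
$$\frac{R^2}{\mu s}\left(\frac1N+\frac{e^{-N/\kappa}}{\sqrt N}\right),$$
where $\kappa\ge1$ bounds $\|F\|^2/(\mu s)$ and $F$ is the constraint matrix of that block. The last iterate can therefore miss the ergodic bound by a factor of order $\sqrt\kappa$, and it catches up after $\frac\kappa2(\log\kappa+\log\log\kappa)+O(\kappa)$ steps. We also find the sharp rate of the residual, and we show that for linearized ADMM the last iterate has no such delay. The main tool is an equipartition inequality for differences of distant iterates.

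## 1 Introduction

Many problems in statistics and imaging combine a strongly convex data term with a nonsmooth regularizer. A standard example is total-variation denoising,
$$\min_x\ \tfrac12\|x-x_{\rm obs}\|^2+\nu\|Fx\|_1 .$$
With $y=Fx$, it takes the form
$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Fx+Gy=h. \tag{1.1}$$
Given $s>0$ and $(y_0,\lambda_0)$, ADMM solves (1.1) by the iteration
$$\begin{aligned}
x_{k+1}&=\arg\min_x\Big\{f(x)+\tfrac1{2s}\|Fx+Gy_k-h+s\lambda_k\|^2\Big\},\\
y_{k+1}&\in\arg\min_y\Big\{g(y)+\tfrac1{2s}\|Fx_{k+1}+Gy-h+s\lambda_k\|^2\Big\},\\
\lambda_{k+1}&=\lambda_k+\tfrac1s(Fx_{k+1}+Gy_{k+1}-h).
\end{aligned}\tag{1.2}$$
Let $f$ be $\mu$-strongly convex and let $(x^\star,y^\star;\lambda^\star)$ be a saddle point. Define the initial distance $R$ and the squared residual $q_N$ by
$$R^2=\|G(y_0-y^\star)\|^2+s^2\|\lambda_0-\lambda^\star\|^2,\qquad q_N=\|G(y_N-y_{N-1})\|^2+s^2\|\lambda_N-\lambda_{N-1}\|^2 .$$
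Throughout, $\kappa$ is any number with
$$\kappa\ge1,\qquad \|F\|^2\le\kappa\mu s. \tag{1.3}$$

Guided by a system of high-resolution ordinary differential equations (ODEs), Li and Shi [9, Theorems 4.4 and 5.1] obtained
$$\Big\|\frac1N\sum_{k=1}^Nx_k-x^\star\Big\|^2\le\frac{R^2}{\mu sN},\qquad q_N=O\Big(\frac{R^2}{N}\Big). \tag{1.4}$$
We quote the first bound in the form their proof gives. The printed statement assumes that $f$ is smooth, includes $x_0$ in the average, and has $x_0-x^\star$ in place of $G(y_0-y^\star)$. The second bound goes back to He and Yuan [7] and does not use strong convexity.

In practice one usually returns $x_N$ and not the average. This leads to two questions.

> - Does $x_N$ satisfy the first bound in (1.4), up to an absolute constant, whatever the penalty?
> - If it does not, how large is the loss, and how long does it last?

### 1.1 The penalty: a restriction in the known last-iterate bounds

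For an arbitrary step size, Davis and Yin [3, Theorem 2.1] bounded the squared error of Douglas–Rachford splitting with one strongly convex term. They obtained $O(1/N)$ for the average, $o(1/N)$ for the best iterate, and $o(1/\sqrt N)$ for the last iterate. They transferred these rates to ADMM, and left open whether the best-iterate rate holds for the whole sequence.

The faster last-iterate bounds in the literature restrict the penalty. Zamani, Abbaszadehpeivasti and de Klerk [12] found exact rates for the dual value and the residuals of ADMM under a condition that corresponds to $\kappa=1$. For Douglas–Rachford splitting with one smooth term, the role of $\kappa$ is played by the step size times the Lipschitz constant. Davis and Yin [3, Theorems 3.2 and 3.3] treat values of this product below about $1.247$. Liu and Hu [10], proving the unrelaxed case of a conjecture in [1], obtain the exact objective bound up to $15/7$ for $N\ge2$.

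At the other extreme, without strong convexity, the order $R^2/N$ for $q_N$ cannot be improved [1, 2]. We describe the whole range between these two situations.

### 1.2 Equipartition: how the damping reaches the multiplier

Strong convexity damps the primal motion but does not act directly on the multiplier. However, an oscillating trajectory keeps about half of its energy in each of the two variables, so the whole oscillation is damped. We prove a one-sided form of this fact for nonsmooth ADMM, for differences of iterates that are any number of steps apart. Using lags of three different lengths, we then separate the decaying oscillation from a slow drift.

The idea of correcting an energy by a cross term is classical for damped wave equations [5]. Lyapunov functions that combine a function value with squared differences of consecutive iterates appear in [3, Section 3.2].

### 1.3 Overview of contributions

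**(1)** For an absolute constant $C$ and all $N\ge1$, we prove (Theorem 4.7)
$$\mu s\|x_N-x^\star\|^2\le CR^2\Big(\frac1N+\frac{e^{-N/\kappa}}{\sqrt N}\Big), \tag{1.5}$$
$$q_N\le CR^2\Big(\frac1{N^2}+\frac{e^{-N/\kappa}}{N}\Big), \tag{1.6}$$
$$\|F(x_N-x^\star)\|^2\le CR^2\,\frac{\kappa}{\kappa+N}. \tag{1.7}$$
No smoothness, rank condition or bound on the penalty is assumed.

**(2)** Each of the three bounds is attained, up to an absolute factor, for every pair $(N,\kappa)$ (Theorem 5.1). This answers both questions. For fixed $\kappa$ and $N\to\infty$, we also place the best constant in (1.5) between $1/4$ and $2-\sqrt3<0.268$ (Theorem 5.2).

**(3)** For the general, or linearized, form of ADMM studied in [9, Section 6], the last iterate satisfies the analogue of the ergodic bound in (1.4) at every $N$, with an absolute constant (Theorem 6.1).

## 2 Preliminaries

The following assumptions hold throughout. The functions $f$ and $g$ are closed, proper and convex on Euclidean spaces, and $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. The Lagrangian
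$$L(x,y;\lambda)=f(x)+g(y)+\langle\lambda,Fx+Gy-h\rangle$$
has a saddle point $(x^\star,y^\star;\lambda^\star)$. Each $y$-subproblem in (1.2) has a minimizer, and any minimizer may be chosen. The letter $C$ denotes absolute constants, which may change from line to line.

We use the scaled variables
$$\xi_k=\sqrt{\mu s}\,(x_k-x^\star),\quad u_k=F(x_k-x^\star),\quad v_k=-G(y_k-y^\star),\quad \ell_k=s(\lambda_k-\lambda^\star),$$
and write $w_k=(v_k,\ell_k)$. For $k\ge1$, put
$$\begin{gathered}a_k=v_{k-1}-v_k,\qquad b_k=\ell_{k-1}-\ell_k,\qquad r_k=a_k+b_k,\\ D_k=s\big[L(x^\star,y^\star;\lambda^\star)-L(x_k,y_k;\lambda_k)\big].\end{gathered} \tag{2.1}$$
Thus $R=\|w_0\|$ and $q_k=\|a_k\|^2+\|b_k\|^2$. We allow the index $\star$ for the saddle point, with $\star-1=\star$. All these quantities vanish at that index. The multiplier update and (1.3) give
$$u_k=v_k-b_k=v_{k-1}-r_k,\qquad \|u_j-u_k\|^2\le\kappa\|\xi_j-\xi_k\|^2. \tag{2.2}$$

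The next two lemmas restate the standard inequalities for ADMM [6, 7, 9] in this notation.

**Lemma 2.1.** *For $j,k\in\{1,2,\dots\}\cup\{\star\}$,*
$$D_k-D_j\ge\langle a_k,u_j-u_k\rangle+\langle b_j,\ell_k-\ell_j\rangle+\tfrac12\|\xi_j-\xi_k\|^2. \tag{2.3}$$

*Proof.* The optimality conditions in (1.2) are $F^\top(a_k-s\lambda_k)\in s\,\partial f(x_k)$ and $-G^\top\lambda_k\in\partial g(y_k)$. They also hold for $k=\star$. So $(F^\top a_k,0)$ is a subgradient of $sL(\cdot,\cdot;\lambda_k)$ at $(x_k,y_k)$, and strong convexity gives
$$sL(x_j,y_j;\lambda_k)\ge sL(x_k,y_k;\lambda_k)+\langle a_k,u_j-u_k\rangle+\tfrac12\|\xi_j-\xi_k\|^2 .$$
Since $Fx_j+Gy_j-h=-b_j$, the left side equals $sL(x_j,y_j;\lambda_j)-\langle b_j,\ell_k-\ell_j\rangle$. ∎

**Lemma 2.2.** *For $j,k\in\{1,2,\dots\}\cup\{\star\}$,*
$$\|w_k-w_j\|^2+\|r_k-r_j\|^2+2\|\xi_k-\xi_j\|^2\le\|w_{k-1}-w_{j-1}\|^2, \tag{2.4}$$
$$\tfrac12\|\xi_k\|^2-\langle a_k,u_k\rangle\le D_k\le\langle b_k,\ell_k\rangle-\tfrac12\|\xi_k\|^2, \tag{2.5}$$
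$$2D_k+\|\xi_k\|^2\le\|\ell_{k-1}\|^2-\|\ell_k\|^2. \tag{2.6}$$
*For $k\ge2$, we also have*
$$\langle a_k,b_k\rangle\ge0,\qquad 2D_k\ge\|v_k\|^2-\|v_{k-1}\|^2. \tag{2.7}$$

*Proof.* Let $\Delta$ denote the value at $k$ minus the value at $j$. Add (2.3) to the same inequality with $j$ and $k$ exchanged. Since $\Delta u=\Delta v-\Delta b$, we get
$$\langle\Delta a,\Delta v\rangle+\langle\Delta b,\Delta\ell\rangle\ge\langle\Delta a,\Delta b\rangle+\|\Delta\xi\|^2.$$
Expanding $\|w_{k-1}-w_{j-1}\|^2=\|\Delta v+\Delta a\|^2+\|\Delta\ell+\Delta b\|^2$ now gives (2.4).

Taking one index in (2.3) to be $\star$ gives (2.5). Then (2.6) follows from $2\langle b_k,\ell_k\rangle\le\|\ell_{k-1}\|^2-\|\ell_k\|^2$.

For $k\ge2$, monotonicity of $\partial g$ at $y_{k-1}$ and $y_k$ gives $\langle a_k,b_k\rangle\ge0$. Hence
$$2D_k\ge-2\langle a_k,u_k\rangle\ge-2\langle a_k,v_k\rangle\ge\|v_k\|^2-\|v_{k-1}\|^2.\qquad∎$$

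By (2.4), the sequences $\|w_k\|$ and $q_k$ are nonincreasing, and $\sum_{k\ge1}\|r_k\|^2\le R^2$. If $R=0$, all the errors vanish, so we assume $R>0$. We have $q_1\le4R^2$, and $q_k\le\|r_k\|^2$ for $k\ge2$. Also $2\|\xi_N\|^2\le\|w_{N-1}\|^2-\|w_N\|^2\le2R\sqrt{q_N}$. Therefore
$$\sum_{k\ge2}q_k\le R^2,\qquad q_N\le\frac{4R^2}N,\qquad\|\xi_N\|^2\le\frac{2R^2}{\sqrt N},\qquad\|u_N\|\le2R. \tag{2.8}$$

Finally, set
$$K=\kappa+4\le5\kappa,\qquad\theta=1-1/K\ge4/5 .$$
For real numbers $c_i,\dots,c_n$, summation by parts gives
$$\sum_{k=i}^n\theta^{n-k}c_k=\theta^{n-i}\sum_{k=i}^nc_k+\frac1K\sum_{j=i+1}^n\theta^{n-j}\sum_{k=j}^nc_k. \tag{2.9}$$
The right side is a convex combination of tail sums.

## 3 Perspective from the high-resolution ODEs

This section is motivation only, and no later proof depends on it. The system of [9] is
$$F^\top G\dot Y=F^\top\Lambda+\nabla f(X),\qquad 0=G^\top\Lambda+\nabla g(Y),\qquad s^2\dot\Lambda=FX+GY-h.$$
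Take $s=1$, $f(x)=x^2/2$, $g=0$, $h=0$, $F=(\alpha,\beta)^\top$ and $G=(1,0)^\top$, with $\alpha,\beta>0$. Then $\Lambda_1=0$, $Y=-\alpha X$, $\dot\Lambda_2=\beta X$, and
$$\alpha^2\ddot X+\dot X+\beta^2X=0 .$$
For small $\beta$, this is a damped oscillator with mass $\alpha^2\approx\kappa$. When $\alpha\beta\ll1$, it drifts on the time scale $\beta^{-2}$. When $2\alpha\beta>1$, it oscillates and its energy decays like $e^{-t/\alpha^2}$. These two behaviors correspond to the two terms in (1.5) and (1.6).

Along this trajectory, $q=\dot Y^2+\dot\Lambda_2^2$ and $D=-L(X,Y;\Lambda)$ satisfy
$$\dot q=-\frac2{\alpha^2}\dot Y^2,\qquad\dot D=\dot Y^2-\dot\Lambda_2^2,\qquad\frac{d}{dt}(D+\alpha^2q)=-q .$$
The first identity is damping of the primal part. The second is equipartition: the difference of the two parts of $q$ is a time derivative. The third suggests a Lyapunov function. We now prove discrete counterparts of all three.

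## 4 Last-iterate convergence rates of ADMM

### 4.1 A Lyapunov function for large $N$

For $k\ge1$, define
$$\mathcal E(k)=D_k+Kq_k-\|a_k\|^2. \tag{4.1}$$

**Lemma 4.1.** *We have $\mathcal E(k+1)\le\mathcal E(k)-q_k$ and $\mathcal E(k)\ge\frac14\|\xi_k\|^2$.*

*Proof.* Put $d=u_k-u_{k+1}$, $d'=r_k-r_{k+1}$ and $\delta=q_k-q_{k+1}$. By (2.2) and (2.4),
$$a_k=d+d',\qquad\delta\ge\|d'\|^2+\tfrac2\kappa\|d\|^2 .$$
Taking $j=k+1$ in (2.3) gives $D_k-D_{k+1}\ge\|b_{k+1}\|^2-\langle a_k,d\rangle$. Hence
$$\mathcal E(k)-\mathcal E(k+1)\ge q_k+(K-1)\delta-\langle a_k,a_k+d\rangle .$$
The first claim follows because
$$\langle a_k,a_k+d\rangle=2\|d\|^2+3\langle d,d'\rangle+\|d'\|^2\le\big(2+\tfrac3\kappa\big)\|d\|^2+(1+\kappa)\|d'\|^2\le(K-1)\delta .$$
For the second claim, (2.5) gives $D_k\ge\frac12\|\xi_k\|^2-\sqrt\kappa\|a_k\|\|\xi_k\|\ge\frac14\|\xi_k\|^2-\kappa\|a_k\|^2$. ∎

Since $Kq_k\ge\mathcal E(k)-D_k$, the lemma implies
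$$\mathcal E(k+1)\le\theta\,\mathcal E(k)+D_k/K. \tag{4.2}$$

**Lemma 4.2.** *For $N\ge3$, we have $N\mathcal E(N)+N^2q_N\le CR^2(1+K^2\theta^{N/5})$.*

*Proof.* By (2.6), every sum of consecutive $D_k$ is at most $R^2/2$. In particular $\mathcal E(1)\le5KR^2$. Iterating (4.2) and using (2.9) gives
$$\mathcal E(n+1)\le5KR^2\theta^n+\frac{R^2}{2K}.$$
Lemma 4.1 gives $\sum_{k>n}q_k\le\mathcal E(n+1)$, so (4.1) yields
$$\sum_{k>n}\mathcal E(k)\le\frac{R^2}2+K\mathcal E(n+1)\le R^2(1+5K^2\theta^n).$$
Both $\mathcal E(k)$ and $q_k$ are nonnegative and nonincreasing. Thus $n^2q_{3n}\le n\,\mathcal E(2n)\le R^2(1+5K^2\theta^n)$. Take $n=\lfloor N/3\rfloor\ge N/5$. ∎

This lemma loses powers of $\kappa$ throughout the transient. To remove the loss, we compare distant iterates.

### 4.2 Differences of distant iterates

For integers $k,t\ge0$ and $H\ge1$, define
$$A_k^t=\|v_{k+t}-v_k\|^2,\quad B_k^t=\|\ell_{k+t}-\ell_k\|^2,\quad W_k^t=A_k^t+B_k^t,\quad M_k^H=\max_{0\le t\le H}\sqrt{W_k^t}.$$
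By (2.4), $W_k^t$ and $M_k^H$ are nonincreasing in $k$, and $M_k^H\le2R$.

**Lemma 4.3 (damping).** *For $k\ge0$ and $t\ge1$,*
$$W_{k+1}^t+\tfrac12\|r_{k+1+t}-r_{k+1}\|^2\le\theta W_k^t+\tfrac1K(B_k^t-A_k^t).$$

*Proof.* Let $\Delta$ denote the value at $k+1+t$ minus the value at $k+1$. By (2.2), $v_{k+t}-v_k=\Delta u+\Delta r$. The Cauchy–Schwarz inequality gives
$$A_k^t\le\Big(\frac\kappa2+2\Big)\Big(\frac2\kappa\|\Delta u\|^2+\frac12\|\Delta r\|^2\Big)\le\frac K2\Big(2\|\Delta\xi\|^2+\frac12\|\Delta r\|^2\Big).$$
So (2.4) implies $W_{k+1}^t+\frac12\|\Delta r\|^2\le W_k^t-\frac2KA_k^t$, which is the claim. ∎

**Lemma 4.4 (equipartition).** *If $1\le t\le H$ and $2\le i\le n\le H^2$, then*
$$\sum_{k=i}^n(B_k^t-A_k^t)\le9HR\,M_{i-1}^H .$$

*Proof.* Let $k\ge2$, $m\ge1$ and $j=k+m$. Insert $u_j-u_k=v_j-v_k-b_j+b_k$ into (2.3), and use
$$2\langle a_k,v_j-v_k\rangle=A_k^m-A_{k-1}^{m+1}+\|a_k\|^2,\qquad2\langle b_j,\ell_k-\ell_j\rangle=B_k^m-B_k^{m-1}+\|b_j\|^2 .$$
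This gives
$$2(D_k-D_{k+m})\ge A_k^m-A_{k-1}^{m+1}+B_k^m-B_k^{m-1}+\|a_k-b_j\|^2+2\langle a_k,b_k\rangle .$$
The last two terms are nonnegative by (2.7). Drop them and sum over $m=1,\dots,t$. Since $A_{k-1}^1\ge0$, we obtain
$$B_k^t-A_{k-1}^{t+1}\le Q_{k-1}-Q_k,\qquad Q_k:=\sum_{m=1}^t\Big(A_k^m+2\sum_{j=k+1}^{k+m}D_j\Big). \tag{4.3}$$

For $k\ge1$ and $m\le H$, inequalities (2.6) and (2.7) telescope to
$$-2RM_k^H\le\|v_{k+m}\|^2-\|v_k\|^2\le2\sum_{j=k+1}^{k+m}D_j\le\|\ell_k\|^2-\|\ell_{k+m}\|^2\le2RM_k^H .$$
Also $0\le A_k^m\le2RM_k^H$. Hence $Q_{i-1}-Q_n\le6HRM_{i-1}^H$.

It remains to replace $A_{k-1}^{t+1}$ by $A_k^t$. Since $\|a_k\|\le M_{k-1}^H$,
$$A_{k-1}^{t+1}=\|v_{k+t}-v_k-a_k\|^2\le A_k^t+3M_{k-1}^H\|a_k\| .$$
By (2.8), $\sum_{k=i}^n\|a_k\|\le\sqrt n\,R\le HR$. Summing (4.3) over $k=i,\dots,n$ completes the proof. ∎

We combine these two lemmas in two ways. The first controls the drift.

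**Lemma 4.5.** *Let $J=\lceil K\rceil$ and $1\le N\le J^2$. Then $M_N^J\le120KR/N$. Moreover,*
$$\|w_k-w_N\|\le CR\,\frac{K+N-k}N\quad(0\le k\le N), \tag{4.4}$$
*and the same bound holds for $\|u_k-u_N\|$ when $1\le k\le N$.*

*Proof.* We use induction on $N$. The case $N=1$ follows from $M_1^J\le2R$. For $N\ge2$, let $n=\lfloor N/2\rfloor\ge N/3$ and $1\le t\le J$. Sum Lemma 4.3 over $k=n+1,\dots,N$ and apply Lemma 4.4. Since $J\le2K$,
$$\frac N{2K}W_N^t\le\frac1K\sum_{k=n+1}^NW_k^t\le W_{n+1}^t+\frac{9J}KRM_n^J\le20RM_n^J .$$
The induction hypothesis gives $M_n^J\le360KR/N$. Hence $W_N^t\le(120KR/N)^2$.

If $k\ge N/2$, divide $[k,N]$ into at most $1+(N-k)/K$ intervals of length at most $J$. Each contributes at most $M_k^J\le240KR/N$ to $\|w_k-w_N\|$. If $k<N/2$, use $\|w_k-w_N\|\le2R$. This proves (4.4). The last claim follows from $u_k=v_k+\ell_k-\ell_{k-1}$. ∎

The second combination controls the oscillation, with no loss in the exponent.

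**Lemma 4.6.** *Let $H\ge1$ and $\varphi_n=\theta^{n/2}+H/K$. For $1\le n\le H^2$ and $1\le t\le H$,*
$$(M_n^H)^2+\sum_{k=3}^n\theta^{n-k}\|r_{k+t}-r_k\|^2\le CR^2\varphi_n^2 .$$

*Proof.* Put $\Gamma=\max_{1\le n\le H^2}M_n^H/(R\varphi_n)$. For $3\le n\le H^2$, iterate Lemma 4.3 from $k=2$, and then apply (2.9) and Lemma 4.4:
$$\begin{aligned}
W_n^t+\frac12\sum_{k=3}^n\theta^{n-k}\|r_{k+t}-r_k\|^2
&\le\theta^{n-2}W_2^t+\frac1K\sum_{k=2}^{n-1}\theta^{n-1-k}(B_k^t-A_k^t)\\
&\le4R^2\theta^{n-2}+\frac{9H}K\Gamma R^2\Big[\theta^{n-3}\varphi_1+\frac1K\sum_{j=3}^{n-1}\theta^{n-1-j}\varphi_{j-1}\Big].
\end{aligned}$$
We have $\sum_{m\ge0}\theta^{m/2}\le2K$ and
$$\theta^{(n-j)/2}\varphi_j\le\varphi_n\qquad(j\le n). \tag{4.5}$$
So the bracket is at most $C\varphi_n$. As $H/K\le\varphi_n$, the left side is at most $C(1+\Gamma)R^2\varphi_n^2$. This also holds for $n\le2$, where the sum is empty and $\varphi_n\ge4/5$.

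Maximizing over $t$ and $n$ gives $\Gamma^2\le C(1+\Gamma)$. Hence $\Gamma\le C$, and the claim follows. ∎

### 4.3 The main theorem

**Theorem 4.7.** *There is an absolute constant $C$ such that, under the assumptions of Section 2, the bounds (1.5), (1.6) and (1.7) hold for every $s>0$, every $\kappa$ satisfying (1.3), every initial point and every $N\ge1$.*

*Proof.* If $N\le8K$, then $N\le40\kappa$, and all three bounds follow from (2.8).

If $N>8K$ and $N\ge K^{4/3}$, then $K^2\theta^{N/5}\le K^2e^{-K^{1/3}/5}\le C$. The bounds follow from Lemmas 4.1 and 4.2 and from $\|u_N\|^2\le\kappa\|\xi_N\|^2$.

From now on, let $8K<N<K^{4/3}$, so that Lemma 4.5 applies. We have $\theta\le e^{-1/K}$ and $N/\kappa-N/K=4N/(\kappa K)\le20$. Therefore
$$\theta^N\le Ce^{-N/\kappa},\qquad\theta^{N/2}\le CK^2/N^2. \tag{4.6}$$
Write $\rho=R^2(\theta^N/N+1/N^2)$.

*Step 1: proof of (1.7).* By (2.4) with $j=\star$ and by (4.4),
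$$2\sum_{k=N-J+1}^N\|\xi_k\|^2\le\|w_{N-J}\|^2-\|w_N\|^2\le CR^2K/N .$$
So some $k$ in this range has $\|u_k\|^2\le\kappa\|\xi_k\|^2\le CR^2\kappa/N$. Lemma 4.5 gives $\|u_N-u_k\|^2\le CR^2K^2/N^2\le CR^2\kappa/N$. As $N\ge\kappa$, this proves (1.7).

*Step 2: an earlier iterate with a small residual.* Let $n=\lfloor N/2\rfloor\ge20$ and $H=\lceil\sqrt n\,\rceil$. Since the $r_k$ telescope,
$$r_k=\frac1H\sum_{t=1}^H(r_k-r_{k+t})+\frac{(v_k-v_{k+H})+(\ell_k-\ell_{k+H})}H .$$
For $k\ge2$, it follows that
$$q_k\le\|r_k\|^2\le\frac2H\sum_{t=1}^H\|r_{k+t}-r_k\|^2+\frac{4(M_k^H)^2}{H^2}.$$
Lemma 4.6, inequality (4.5) and $n\le H^2$ now give
$$\sum_{k=3}^n\theta^{n-k}q_k\le CR^2\varphi_n^2\le CR^2\Big(\theta^n+\frac N{K^2}\Big).$$
Hence some $i\in[3,n]$ satisfies $\theta^{n-i}q_i\le CR^2(\theta^n/N+1/K^2)$. Multiplying by $\theta^{N-n}$ and using (4.6), we get
$$\theta^{N-i}q_i\le C\rho. \tag{4.7}$$

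*Step 3: proof of (1.6).* Subtract $D_N$ from both sides of (4.2) and iterate from $i$ to $N$. Since $\mathcal E(N)-D_N\ge(K-1)q_N$,
$$(K-1)q_N\le\theta^{N-i}(Kq_i+D_i-D_N)+\frac1K\sum_{k=i}^{N-1}\theta^{N-1-k}(D_k-D_N). \tag{4.8}$$
By (2.6) and (2.7), $|D_k|\le R\sqrt{q_k}$ for $k\ge2$. Thus $D_i-D_N\le2R\sqrt{q_i}\le Kq_i+R^2/K$. By (4.6) and (4.7), the first term on the right of (4.8) is at most $CK\rho$.

For the sum, apply (2.3) with $(N,k)$ in place of $(k,j)$:
$$D_k-D_N\le\sqrt{q_N}\,\|u_k-u_N\|+\langle b_k,\ell_k-\ell_N\rangle .$$
The last term is at most $\frac12(\|\ell_{k-1}-\ell_N\|^2-\|\ell_k-\ell_N\|^2)$. By (4.4), its tail sums satisfy
$$\sum_{k=j}^{N-1}\langle b_k,\ell_k-\ell_N\rangle\le\tfrac12\|\ell_{j-1}-\ell_N\|^2\le CR^2\frac{(K+N-j)^2}{N^2}.$$
For $p\in\{1,2\}$, we have $\sup_{m\ge0}\theta^m(K+m)^p\le CK^p$ and $\sum_{m\ge0}\theta^m(K+m)^p\le CK^{p+1}$. Using Lemma 4.5 for $\|u_k-u_N\|$ and (2.9) for the inner products, we find
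$$\frac1K\sum_{k=i}^{N-1}\theta^{N-1-k}(D_k-D_N)\le CK\Big(\sqrt{q_N}\,\frac RN+\frac{R^2}{N^2}\Big).$$
So (4.8) gives $q_N\le C\rho+C\sqrt{\rho\,q_N}$, and hence $q_N\le C\rho$. By (4.6), this proves (1.6).

*Step 4: proof of (1.5).* Now take $H=\lceil KN^{-1/4}\rceil$. Since $N<K^{4/3}$, we have $N\le H^2$ and $H\le2KN^{-1/4}$. Let $N<k\le N+H$ and $1\le t\le J$. We apply (2.4) three times, each time bounding a difference of squares by $\|z\|^2-\|z'\|^2\le(\|z\|+\|z'\|)\|z-z'\|$:
$$\begin{aligned}
2\|\xi_k-\xi_N\|^2&\le W_{N-1}^{k-N}-W_N^{k-N}\le4M_{N-1}^H\sqrt{q_N},\\
2\sum_{k=N+1}^{N+H}\|\xi_{k+t}-\xi_k\|^2&\le W_N^t-W_{N+H}^t\le4M_N^JM_N^H,\\
2\sum_{t=1}^J\|\xi_{k+t}\|^2&\le\|w_k\|^2-\|w_{k+J}\|^2\le2RM_N^J .
\end{aligned}$$
In the second line, $z-z'=(w_{N+t}-w_{N+t+H})-(w_N-w_{N+H})$, which has norm at most $2M_N^H$.

Average the inequality $\|\xi_N\|^2\le3\big(\|\xi_N-\xi_k\|^2+\|\xi_k-\xi_{k+t}\|^2+\|\xi_{k+t}\|^2\big)$ over $k$ and $t$. This gives
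$$\|\xi_N\|^2\le6M_{N-1}^H\Big(\sqrt{q_N}+\frac{M_N^J}H\Big)+\frac{3RM_N^J}J .$$
Put $\psi=\theta^{N/2}+N^{-1/4}$. Lemma 4.6, Step 3 and Lemma 4.5 give
$$M_{N-1}^H\le CR\psi,\qquad\sqrt{q_N}\le\frac{CR\psi}{\sqrt N},\qquad\frac{M_N^J}H\le\frac{CR}{N^{3/4}}\le\frac{CR\psi}{\sqrt N},\qquad\frac{M_N^J}J\le\frac{CR}N .$$
Therefore $\|\xi_N\|^2\le CR^2(\psi^2/\sqrt N+1/N)\le CR^2(\theta^N/\sqrt N+1/N)$. By (4.6), this proves (1.5). ∎

## 5 Sharpness

### 5.1 Matching lower bounds

We use three examples. The second is a damped version of the two-line example in [1, 2]. The third uses the persistent random walk that underlies the telegraph equation [8].

**Theorem 5.1.** *Let $N\ge1$ and $\kappa\ge1$. For each of (1.5), (1.6) and (1.7), there is a problem satisfying (1.3) and the assumptions of Section 2, and an initial point with $R>0$, for which the reverse inequality holds with $1/26$ in place of $C$.*

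*Proof.* In all the examples $\mu=s=1$, $g=0$ and $h=0$, and the origin is the saddle point.

*Example 1: drift.* Let $f(x)=x^2/2$ on $[-1,1]$ and $f=+\infty$ elsewhere. Take $G=(1,0)^\top$ and $F=(\alpha,N^{-1/2})^\top$ with $\alpha^2\le\kappa-1/N$. Start from $y_0=-\alpha$ and $\lambda_0=(0,-2\sqrt N)^\top$, so that $R^2=\alpha^2+4N$. By induction,
$$x_k=1,\qquad y_k=-\alpha,\qquad\lambda_k=(0,-2\sqrt N+k/\sqrt N)^\top\qquad(1\le k\le N),$$
because the left derivative of the $k$th $x$-subproblem at $x=1$ is $k/N-1\le0$. The choice $\alpha=0$ gives
$$\|x_N\|^2=\frac{R^2}{4N},\qquad q_N=\frac{R^2}{4N^2}. \tag{5.1}$$
The choice $\alpha^2=\kappa-1/N$ gives $\|Fx_N\|^2=\kappa\ge R^2\kappa/(\kappa+4N)$, which settles (1.7).

In the other two examples $f(x)=\|x\|^2/2$. Let $P$ be the orthogonal projection onto the range of $G$, and put
$$\Pi=I-2P,\qquad S=F(I+F^\top F)^{-1}F^\top,\qquad p=\frac\kappa{1+\kappa}.$$
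Given $z_0$, start from $v_0=Pz_0$ and $\ell_0=(I-P)z_0$. Solving the subproblems in (1.2) gives $v_k=Pz_k$ and $\ell_k=(I-P)z_k$, where
$$x_{k+1}=-(I+F^\top F)^{-1}F^\top\Pi z_k,\qquad z_{k+1}=Tz_k,\qquad T=\tfrac12\big(I+(I-2S)\Pi\big). \tag{5.2}$$
In particular, $R=\|z_0\|$ and $q_N=\|(I-T)T^{N-1}z_0\|^2$.

*Example 2: oscillation.* Take $G=(1,0)^\top$ and $F=\sqrt\kappa\,(\alpha,\beta)^\top$, with $\beta^2=1/N$ and $\alpha^2=1-1/N$. Then
$$T=\begin{pmatrix}p\alpha^2&-p\alpha\beta\\p\alpha\beta&1-p\beta^2\end{pmatrix},\qquad\det T=p\alpha^2,\qquad\det(I-T)=p\beta^2 .$$
The squared operator norm of a $2\times2$ matrix is at least the modulus of its determinant. So some $z_0\ne0$ gives
$$\frac{q_N}{R^2}\ge\frac{p^N}N\Big(1-\frac1N\Big)^{N-1}\ge\frac{e^{-N/\kappa}}{eN}.$$
The larger of this bound and the one in (5.1) settles (1.6).

*Example 3: a travelling wave.* Let $\mathbf e_1,\dots,\mathbf e_{2N}$ be the standard basis of $\mathbb R^{2N}$. Let $G$ have the columns $\mathbf e_{2i-1}-\mathbf e_{2i}$ for $1\le i\le N$. Let $F$ have first column $\mathbf e_1$ and further columns $\sqrt{\kappa/2}\,(\mathbf e_{2i}-\mathbf e_{2i+1})$ for $1\le i<N$. The columns of $F$ are orthogonal, so $\|F\|^2\le\kappa$.

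The matrix $\Pi$ exchanges coordinates $2i-1$ and $2i$. The matrix $I-2S$ annihilates $\mathbf e_1$, fixes $\mathbf e_{2N}$, and acts on each pair of coordinates $(2i,2i+1)$ as
$$\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix}.$$
Hence $T$ has nonnegative entries, and every vector $z\ge0$ satisfies
$$(Tz)_{2i}\ge\tfrac12\big((z)_{2i}+p\,(z)_{2i+2}\big)\qquad(1\le i<N).$$

Put $c_j=2^{-(N-1)}\binom{N-1}jp^j$ and $z_0=\sum_{j=0}^{N-1}c_j\mathbf e_{2j+2}$. Applying the last inequality $N-1$ times gives $(z_{N-1})_2\ge\sum_jc_j^2=R^2$. By (5.2), the first coordinate of $x_N$ is $-\frac12(z_{N-1})_2$. Thus
$$\|x_N\|^2\ge\frac{R^2}4\sum_jc_j^2 .$$
The total mass is $\sum_jc_j=\big(\frac{1+p}2\big)^{N-1}\ge e^{-N/(2\kappa)}$. After normalization, the $c_j$ form a binomial distribution with variance at most $N/4$. By Chebyshev's inequality, at least three quarters of the mass lies within $\sqrt N$ of the mean, and so on at most $3\sqrt N$ integers. The Cauchy–Schwarz inequality then gives $\sum_jc_j^2\ge\frac3{16\sqrt N}e^{-N/\kappa}$. Therefore
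$$\|x_N\|^2\ge\frac3{64}\,R^2\,\frac{e^{-N/\kappa}}{\sqrt N}.$$
Since $4+64/3<26$, the larger of this bound and the one in (5.1) settles (1.5). ∎

We can now answer the questions of Section 1. By Theorems 4.7 and 5.1, the worst ratio of $\|x_N-x^\star\|^2$ to the ergodic bound $R^2/(\mu sN)$ is, within absolute factors,
$$1+\sqrt N\,e^{-N/\kappa}.$$
Its maximum over $N$ has order $\sqrt\kappa$. Example 3 shows that this loss occurs even for $f=\|\cdot\|^2/2$ and $g=0$.

The ratio decreases for $N\ge\kappa/2$. If $N=\frac\kappa2(\log\kappa+\log\log\kappa+\omega)$ with $\omega$ fixed, then $\sqrt Ne^{-N/\kappa}\to e^{-\omega/2}/\sqrt2$ as $\kappa\to\infty$. So the ratio returns to constant order at
$$N=\tfrac\kappa2(\log\kappa+\log\log\kappa)+O(\kappa).$$

### 5.2 The leading constant

We have not optimized the constant in Theorem 4.7. For large $N$, it can be replaced by a number close to the lower bound $1/4$ in (5.1).

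**Theorem 5.2.** *There is a constant $C_\kappa$, depending only on $\kappa$, such that*
$$\|x_N-x^\star\|^2\le\Big(2-\sqrt3+\frac{C_\kappa}{\sqrt N}\Big)\frac{R^2}{\mu sN}\qquad(N\ge1).$$

*Proof.* By (2.8), we may assume $N\ge6$. Let $n=\lceil\sqrt N\rceil$ and $t=N-n$. For $n<k\le N$, definition (4.1) and Lemma 4.1 give
$$D_k\ge\mathcal E(N)+\sum_{i=k}^{N-1}q_i-Kq_k .$$
Summing (2.6) over these $k$ and using $\sum_{k>n}q_k\le\mathcal E(n+1)$, we get
$$R^2+2K\mathcal E(n+1)\ge\|\ell_N\|^2+2t\,\mathcal E(N)+2\sum_{i=1}^{t-1}i\,q_{n+i}+\sum_{i=1}^t\|\xi_{n+i}\|^2. \tag{5.3}$$
By (2.4), $q_k-q_{k+1}\ge2\|\xi_{k+1}-\xi_k\|^2$. Summation by parts therefore gives
$$2\sum_{i=1}^{t-1}i\,q_{n+i}\ge t(t-1)q_N+2\sum_{i=1}^{t-1}i(i+1)\|\xi_{n+i+1}-\xi_{n+i}\|^2 .$$

Let $\gamma=\sqrt3-1$. Any vectors $\zeta_1,\dots,\zeta_t$ satisfy the Hardy-type inequality
$$\sum_{i=1}^t\|\zeta_i\|^2+2\sum_{i=1}^{t-1}i(i+1)\|\zeta_{i+1}-\zeta_i\|^2\ge\gamma t\|\zeta_t\|^2 .$$
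This is clear for $t=1$. The induction step follows from $1-\gamma^2/2=\gamma$ and
$$\gamma t\|\zeta_t\|^2+2t(t+1)\|\zeta_{t+1}-\zeta_t\|^2\ge\frac{2\gamma t(t+1)}{\gamma+2(t+1)}\|\zeta_{t+1}\|^2\ge\Big(\gamma t-\frac{\gamma^2}2\Big)\|\zeta_{t+1}\|^2 .$$

Put $\varepsilon=|\langle a_N,u_N\rangle|\le\sqrt{\kappa q_N}\,\|\xi_N\|$. By (2.5), we have $2\mathcal E(N)\ge2D_N\ge\|\xi_N\|^2-2\varepsilon$ and
$$\|\ell_N\|^2+t(t-1)q_N\ge2(t-1)\langle b_N,\ell_N\rangle\ge2(t-1)\big(\|\xi_N\|^2-\varepsilon\big).$$
Inserting these estimates into (5.3), with $\zeta_i=\xi_{n+i}$, gives
$$\big((2+\sqrt3)\,t-2\big)\|\xi_N\|^2\le R^2+2K\mathcal E(n+1)+4t\varepsilon .$$
By Lemmas 4.1 and 4.2, the last two terms are at most $C_\kappa R^2/\sqrt N$. The claim follows because $t=N-\lceil\sqrt N\rceil$ and $1/(2+\sqrt3)=2-\sqrt3$. ∎

## 6 The general form of ADMM

Following [6] and [9, Section 6], choose $\tau\ge\|F\|^2$ and replace the first update in (1.2) by
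$$x_{k+1}=\arg\min_x\Big\{f(x)+\tfrac1{2s}\big(\|Fx+Gy_k-h+s\lambda_k\|^2+\tau\|x-x_k\|^2-\|F(x-x_k)\|^2\big)\Big\}. \tag{6.1}$$
The initial distance for this method is given by
$$\widetilde R^2=R^2+\tau\|x_0-x^\star\|^2-\|F(x_0-x^\star)\|^2 .$$
A known lifting [4, 11] turns (6.1) into ordinary ADMM whose first constraint matrix is a multiple of an isometry. We can then use (1.7), which has no transient term.

**Theorem 6.1.** *There is an absolute constant $C$ such that, for every $s>0$, $\tau\ge\|F\|^2$ and $N\ge1$, the general form of ADMM satisfies*
$$\|x_N-x^\star\|^2\le\frac{C\widetilde R^2}{\mu sN}.$$

*Proof.* Let $U=(\tau I-F^\top F)^{1/2}$. Add a variable $y'$ with zero cost to the second block of (1.1), and add the constraint $Ux-y'=0$ with multiplier $\lambda'$. The enlarged problem has the saddle point $(x^\star,y^\star,Ux^\star;\lambda^\star,0)$.

Run (1.2) on it with $y_0'=Ux_0$ and $\lambda_0'=0$. By induction, $y_k'=Ux_k$ and $\lambda_k'=0$ for all $k$, and the $x$-update is (6.1). The initial distance is $\widetilde R$. The enlarged matrix $\widetilde F$, formed by stacking $F$ and $U$, satisfies $\widetilde F^\top\widetilde F=\tau I$.

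If $\tau\ge\mu s$, then (1.7) with $\kappa=\tau/(\mu s)$ gives $\tau\|x_N-x^\star\|^2\le C\widetilde R^2\tau/(\mu sN)$. If $\tau<\mu s$, apply (1.5) with $\kappa=1$. ∎

For $F=I$, $G=-I$, $h=0$ and $\tau=1$, the method is Douglas–Rachford splitting with step size $s$. In the unrelaxed case with $f$ strongly convex, Theorem 6.1 thus improves the last-iterate rate $o(1/\sqrt N)$ of [3, Theorem 2.1] to $O(1/N)$, with a constant $C$ that does not depend on the step size.

## 7 Conclusion and discussion

When the first block is strongly convex, the worst-case error of the last ADMM iterate has two parts: a drift of order $1/N$ and a damped wave of order $e^{-N/\kappa}/\sqrt N$. The equipartition inequality bounds both, and explicit examples attain both. The wave term is absent from the bound for $Fx_N$ and from the bound for the general form of ADMM.

Several questions remain open. The exact asymptotic constant in (1.5) lies in $[1/4,\,2-\sqrt3]$, and we have not determined it. We have treated only strong convexity of the first block and the unrelaxed multiplier update. Finally, the dimension in Example 3 grows with $N$, and we do not know whether the transient is smaller in a fixed dimension.
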